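# Structured Tensor Approximation near an Unknown Manifold from Slice–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of an $m\times n\times m$ tensor with symmetric lateral slices, such as the Hessians along a reaction path. One observation is the exact product of a chosen slice with a chosen vector. Two priors hold approximately: (i) the slices evolve in a known basis of dimension $l$, and (ii) they have rank at most $r_1$ and lie in an *unknown* union of $K$ subspaces of dimension at most $r_2$, where $Kr_2\le l$. We show that $O(l\sqrt{r_2\log 2l}+Kr_1r_2)$ products, made in two rounds, give with probability $0.9$ a Frobenius error within a constant factor of the sum of the two model errors. This algorithm uses an exhaustive search. For $K=1$, a polynomial-time algorithm comes within a factor $1+\epsilon$ of the best tensor that satisfies both priors, with the same probability, using $O(l\min\{r_1,\sqrt{r_2}\}+r_1r_2)$ products for fixed $\epsilon$. The second count is optimal for every basis. The first, capped at $O(lr_1)$, is optimal up to a factor $\sqrt{\log 2l}$ in the worst case over bases.

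## I. Introduction

Many tensors in scientific computing are families of matrices indexed by a parameter, and acquiring the matrices costs more than processing them. Prior knowledge about such a tensor is useful to the extent that it lowers this cost.

Chae, Saleem, Bac, Mallikarjun Sharada and Mitra [1] consider the Hessians along a chemical reaction path. Their BMTA algorithm observes a few lateral slices and combines a basis prior, a manifold prior and a low Tucker rank. The manifold is unknown, so they replace it by fixed kernel weights, and the resulting mismatch enters their error bound. This leaves open how much acquisition cost the priors can save, and whether the manifold can be learned within that cost.

If only whole slices are observed, order $l$ slices suffice [3]–[5], and the other priors cannot reduce this number (Theorem 3(c)). A Hessian, however, consists of $m$ Hessian–vector products, each costing about one gradient evaluation [2]. We therefore count products.

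In this model, the shared random sketches of Kressner and Lam [6], applied to $O(l)$ slices, use $O(lr_1)$ products. Ordinary subspace embeddings, of the kind used for projective clustering [9], need a number of products per slice that is at least linear in $r_2$. The closest work is by Amsel et al. [7]. They approximate a *single* matrix from a *known* finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ products, and from a known $q$-dimensional space with $\tilde O(\sqrt q)$ products and a small additive error. Our family is unknown, and the number of parameters needed to describe it grows with $m$ and $K$. We show that the cost per slice is nevertheless the square root of the local dimension, up to a logarithm.

- **Unknown manifold.** A piecewise linear manifold with $K$ charts is learned to within a constant factor from $O(\sqrt{r_2\log 2l})$ products on each of $O(l)$ slices and $O(r_1)$ more on $O(Kr_2)$ of them. The search over charts is exhaustive (Theorem 1).
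- **Tucker model.** For one chart, which covers Tucker tensors with symmetric slices, we remove the logarithm and obtain a factor $1+\epsilon$ in polynomial time (Theorem 2).
- **Lower bounds.** At fixed accuracy, the second bound is tight for every basis. The first is tight up to $\sqrt{\log 2l}$ for the identity basis, where one round of queries cannot achieve the saving (Theorem 3).

The upper bounds hold with probability $0.9$ and assume symmetric slices and exact products. They need no incoherence, spectral gap or initialization.

## II. Preliminaries

Let $\mathbb S_m$ be the Euclidean space of symmetric $m\times m$ matrices. We identify a tensor with its mode-2 unfolding $H$, whose $t$-th row is the lateral slice $H_t\in\mathbb S_m$. Operators on the left of $H$ mix slices, and operators on the right act on $\mathbb S_m$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The orthogonal projector onto $V$ is $P_V$. For weights $w\ge0$, put $\|H\|_w^2=\sum_t w_t\|H_t\|^2$. Logarithms are natural.

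**Definition 1 (Low-rank tail).** $\tau_k(X)$ is the Frobenius distance from $X$ to the matrices of rank at most $k$.

**Definition 2 (Probe).** A $k$-probe is an $m\times k$ matrix $G$ with independent $N(0,1/k)$ entries. It satisfies $\mathbb E\|XG\|^2=\|X\|^2$.

We use three standard tools, stated in Appendix A. Lemmas 4 and 5 perform regression from a few rows. Lemma 6 gives the generalized Nyström approximation $\mathcal N_{r,\xi}(X)$, whose error is close to $\tau_r(X)$. It uses $O(r/\xi^2)$ products with vectors that do not depend on $X$.

## III. Problem Formulation and Optimization

### A. System model

Let $H$ be any tensor with $n$ symmetric slices. We are given $S\in\mathbb R^{n\times l}$ of rank $l$, and positive integers $r_1\le m$, $r_2$ and $K$ with $Kr_2\le l$.

**Slice–vector sampling.** A query $(t,v)$ returns $H_tv$. A round is a batch of queries chosen from the answers to earlier rounds. A lateral slice costs $m$ queries and a horizontal slice costs $n$.

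**Basis representation.** Let $P_S$ project onto the column space of $S$. The error of the basis prior is
$$e_B=\|(I-P_S)H\|.$$
The choice $S=I$ imposes no basis prior.

**Manifold representation.** Let $\mathcal U$ be the set of tensors $L$ whose slices have rank at most $r_1$ and lie in some union of $K$ subspaces of $\mathbb S_m$ of dimension at most $r_2$. We call these subspaces charts. Neither the charts nor the assignment of slices to them is known. The error of the manifold prior is
$$e_M=\min_{L\in\mathcal U}\|H-L\|.$$
The choice $r_1=m$ imposes no rank condition. With that choice, $\mathcal U$ contains every tensor obtained by interpolating among $K$ anchor matrices, each slice using $r_2$ consecutive anchors and arbitrary weights.

**Tucker representation.** Let $\mathcal T$ be the set of tensors $\mathcal G\times_1X_1\times_2X_2\times_3X_1$ with symmetric slices, core size $(r_1,r_2,r_1)$ and $P_SX_2=X_2$. These tensors satisfy both priors with $K=1$.

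### B. Optimization

**Algorithm 1 (any $K$).** Put $k=\lceil32\sqrt{r_2\log 2l}\,\rceil$. The algorithm has four stages, each using fresh randomness.

**1. Slice probing.** Draw weights $w$ for the column space of $S$ by Lemma 4. Let $t_1,\dots,t_d$ be their support, so $d\le8l$, and put $A_i=\sqrt{w_{t_i}}H_{t_i}$. Draw independent $k$-probes $G,G'$ and two independent copies $\mathcal N,\mathcal N'$ of $\mathcal N_{k,1}$. Multiply every $A_i$ by all $O(k)$ vectors involved.

**2. Candidate interpolants.** For each $i\in[d]$ and each $J\subseteq[d]$ with $|J|<2r_2$, let $c(i,J)$ minimize $\|(A_i-\sum_{j\in J}c_jA_j)G\|$. Define
$$X_{iJ}=A_i-\sum_{j\in J}c_j(i,J)A_j,\qquad X'_{iJ}=X_{iJ}-\mathcal N(X_{iJ}).$$
These matrices are unknown, but their products with the Stage 1 vectors are known by linearity.

**3. Chart selection.** Choose sets $J(1),\dots,J(d)$, with at most $K$ distinct values, to minimize
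$$\sum_i\|X'_{iJ(i)}G'\|^2. \tag{1}$$
Let $\Lambda\in\mathbb R^{d\times d}$ have rows $c(i,J(i))$, extended by zeros. Form the explicit corrections
$$B_i=\mathcal N(X_{iJ(i)})+\mathcal N'(X'_{iJ(i)}).$$

**4. Reconstruction.** The column space $V$ of $\Lambda$ has dimension less than $2Kr_2$. Draw weights $w'$ for $V$ by Lemma 4. In a second round, compute $\tilde A_i=\mathcal N_{r_1,1}(A_i)$ on the support of $w'$. With the weighted least-squares maps of Lemma 4, put
$$\hat A=B+R_{w'}(\tilde A-B).$$
Output $\hat H=R_w\tilde H$, where $\tilde H_{t_i}=\hat A_i/\sqrt{w_{t_i}}$.

If $r_1\le k$, omit the probing and Stages 2 and 3, and set $\hat A_i=\mathcal N_{r_1,1}(A_i)$ for all $i$.

**Algorithm 2 ($K=1$).** Put $\theta=\epsilon/16$. For independent $k$-probes $G_1,G_2$, define the sketch of size $k$ by
$$\Phi X=(XG_1,\;XG_2,\;G_2^\top XG_1). \tag{2}$$
It costs $2k$ products. For every $j\ge0$ such that $q_j=\lfloor r_2/16^j\rfloor\ge1$, put
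$$\delta_j=\frac{2^{-j}}{400},\qquad \eta_j=\frac{\theta^2}{2^{j+2}},\qquad k_j=\Big\lceil8\sqrt{\frac{q_j}{\delta_j\eta_j}}\Big\rceil,\qquad p_j=q_j+\Big\lceil\frac{144q_j}{\delta_j^2\eta_j}\Big\rceil,$$
and draw an independent sketch $\Phi_j$ of size $k_j$.

**1. Subspace estimation.** Draw $R_1$ by Lemma 5 for the column space of $S$, with accuracy $\theta^2/100$. Put $A^{(0)}=R_1H$, and apply all the $\Phi_j$ to the slices used by $R_1$. Let $P_j$ project onto the leading $p_j$ left singular vectors of $A^{(j)}\Phi_j^\top$, omitting those with singular value zero. Put
$$A^{(j+1)}=(I-P_j)A^{(j)},\qquad P=\sum_jP_j. \tag{3}$$

**2. Low-rank completion.** Draw $R_2$ by Lemma 5 for the range of $P$, with accuracy $\theta^2/100$. Apply one copy of $\mathcal N_{r_1,\theta/100}$ to every slice of $R_2H$, obtaining a tensor $M$. This queries only the slices used by $R_2$. Output $\hat H=PM$.

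## IV. Main Theorem and Analysis

### A. Main result

Throughout, the slices are symmetric, the products are exact, and $Kr_2\le l$. The output $\hat H$ need not belong to the model class.

**Theorem 1.** *For every $S$ and $H$, Algorithm 1 makes*
$$O\big(l\min\{r_1,\sqrt{r_2\log 2l}\}+Kr_1r_2\big)$$
*queries in two rounds. With probability at least $0.9$,*
$$\|H-\hat H\|\le C_0(e_B+e_M),$$
*where $C_0$ is an absolute constant.*

**Theorem 2.** *Let $K=1$ and $0<\epsilon\le1$. For every $S$ and $H$, Algorithm 2 (with $P=P_S$ in place of its first stage if $r_1<\sqrt{r_2}$) makes*
$$O\big(\epsilon^{-6}(l\min\{r_1,\sqrt{r_2}\}+r_1r_2)\big)$$
*queries in two rounds and takes expected polynomial time. With probability at least $0.9$,*
$$\|H-\hat H\|\le(1+\epsilon)\min\{\|H-L\|:L\in\mathcal U,\ P_SL=L\}.$$
*For $\epsilon=0.1$, on the same event, the truncated higher-order SVD of $\hat H$ lies in $\mathcal T$ and has error at most $5\min_{L\in\mathcal T}\|H-L\|$.*

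**Theorem 3.** *Suppose that a randomized adaptive algorithm makes at most $N$ queries, and that for every $H$ its error is at most $C(e_B+e_M)$ with probability at least $1/2$, where $C\ge1$.*

*(a) For every $S$, we have $N\ge\frac14(l\min\{r_1,\sqrt{r_2}\}+r_1r_2)$.*

*(b) For $S=I_l$, there is $c_C>0$, depending only on $C$, such that*
$$N\ge c_C\big(l\min\{r_1,\sqrt{r_2+\log K}\}+Kr_1r_2\big).$$

*(c) For every $S$, an algorithm that reads only whole lateral slices needs $l$ of them. For $S=I_l$, a one-round algorithm needs $N\ge lr_1/2$.*

*Parts (a) and (c) hold even if the algorithm only has to recover each tensor in $\mathcal T$ exactly with probability $1/2$.*

### B. Discussion

**Interpreting the cost.** The first term in Theorem 1 pays for locating the slices on the manifold, and it does not grow with $K$. The second pays for acquiring the charts, and it does not grow with $l$. For $r_1=m$, the probes reduce the number of full Hessians from $l$ to $O(Kr_2)$.

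**Smooth manifolds.** A compact $C^2$ submanifold of $\mathbb S_m$ of dimension $\kappa$ lies within distance $\delta$ of $K=O(\delta^{-\kappa/2})$ tangent planes, with a constant depending on the manifold. Suppose the slices lie on it, and take $r_1=m$ and $r_2=\kappa+1$ with $Kr_2\le l$. Then $e_M\le\delta\sqrt n$. The algorithm needs neither the manifold nor a parametrization of it.

**Sharpness.** A Tucker tensor with symmetric slices has mode-2 rank at most $r_1^2$. For $r_2\le r_1^2$, Theorems 2 and 3(a) show that constant-factor approximation from $\mathcal T$ costs
$$\Theta(l\sqrt{r_2}+r_1r_2)$$
products for every basis. By Theorem 3(b), the logarithm in Theorem 1 cannot be removed in general: for $S=I_l$, that bound is tight when $r_2$ is bounded and $K$ is at least a fixed power of $l$.

## V. Proof and Key Lemmas for Main Result

We state three lemmas and derive the upper bounds from them. The lemmas and Theorem 3 are proved in the Appendix.

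**Lemma 1.** *Let $\mathcal L$ be a space of $m\times m$ matrices of dimension at most $s$, where $s\ge1$. Let $G$ be a $k$-probe with $k\ge16\sqrt{s\log2s}$. With probability at least $1-e^{-k^2/(50s)}$,*
$$\tau_k(X)\le2\|XG\|\qquad\text{for all }X\in\mathcal L.$$

**Remark.** The tail cannot be replaced by the norm. Consider the $m$-dimensional space of matrices $X=e_1v^\top+ve_1^\top$. Let $z$ be the projection of $e_1$ onto the range of $G$, and take $v=e_1-2z$. Then $\|X\|\ge\sqrt2$, while $XG=-2ze_1^\top G$ has norm about $2\sqrt{k/m}$. Lemma 1 says that whatever the probe misses has low rank, so $O(k)$ further products recover it. Separating a low-rank part from a flat remainder is also the idea behind Hutch++ [8].

Fix a minimizer $L$ for $e_M$, and put $e_w=\|H-L\|_w$.

**Lemma 2.** *Condition on $w$ in Algorithm 1. There is an event $\mathcal E$ of probability at least $0.98$, determined by the first round, such that*
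$$\mathbb E\big[\mathbf 1_{\mathcal E}\|A-B-\Lambda A\|^2\big]\le128e_w^2.$$

**Remark.** Applying Lemma 1 to every candidate chart would require $k$ of order $r_2\sqrt{\log 2l}$. The algorithm avoids this by fitting and selecting with different probes. The probe $G$ has to work only on the correct charts. The probe $G'$ has to work on all candidates, but by then these are individual matrices, for which Lemma 1 fails with probability at most $e^{-k^2/50}$.

**Lemma 3.** *Fix a tensor $A^{(0)}$ with symmetric slices, an orthogonal projector $\Pi$ on $\mathbb S_m$ of rank at most $r_2$, and $0<\theta\le1$. Then $\sum_jk_j=O(\sqrt{r_2}/\theta)$. The matrix $P$ in (3) is an orthogonal projector of rank $O(r_2/\theta^2)$ with range in the column space of $A^{(0)}$. With probability at least $0.98$,*
$$\|(I-P)A^{(0)}\Pi\|\le\theta\|A^{(0)}(I-\Pi)\|.$$

**Remark.** Each sketch captures all but a sixteenth of the remaining directions, whatever their singular values. The costs form a geometric series, so no logarithm or condition number appears.

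**Proof of Theorem 1.** The first round uses $O(lk)$ queries and the second uses $O(Kr_2r_1)$.

For the analysis, define $\tilde A_i$ for every $i$, using vectors independent of $w'$. Since $\sum_i\tau_{r_1}(A_i)^2\le e_w^2$, Lemma 6 gives $\mathbb E\|A-\tilde A\|^2\le2e_w^2$. The columns of $\Lambda A$ lie in $V$, so
$$\|(I-P_V)(A-B)\|\le\|A-B-\Lambda A\|.$$
Apply (5) with $Y=A-B$ and $\tilde Y=\tilde A-B$. Conditionally on the first round,
$$\mathbb E\|A-\hat A\|^2\le33\|A-B-\Lambda A\|^2+60e_w^2.$$
A second application of (5) gives
$$\|H-\hat H\|^2\le3\big(e_B^2+\|(I-P_S)H\|_w^2+\|A-\hat A\|^2\big).$$
Lemma 2 and the bound $\mathbb Ew_t\le10$ now yield
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|H-\hat H\|^2\big]\le33e_B^2+30(33\cdot128+60)e_M^2.$$
Markov's inequality at level $0.08$ proves the claim. If $r_1\le k$, the cost is $O(lr_1)$, and $\mathbb E\|A-\hat A\|^2\le2e_w^2$ holds directly. ∎

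**Proof of Theorem 2.** Let $L$ attain the minimum, let $e=\|H-L\|$, and let $\Pi$ project onto the span of the slices of $L$. Since $L=P_SL\Pi$, both $\|(I-P_S)H\|$ and $\|H(I-\Pi)\|$ are at most $e$.

With probability $0.99$, Markov's inequality gives $\|R_1H-P_SH\|\le\theta e$, and hence $\|R_1H(I-\Pi)\|\le2e$. On the event of Lemma 3, the tensor $F=(P_S-P)H\Pi$ then satisfies $\|F\|\le3\theta e$. If the first stage is omitted, $F=0$.

Put $a=\|(I-P)H\|$ and $b=\|PH-L\|$. Expanding $H-L=(I-P)H+(PH-L)$ gives
$$a^2+b^2=e^2+2\langle(I-P)H,L\rangle=e^2+2\langle F,L\rangle.$$
Also $\langle F,L\rangle=\|F\|^2-\langle F,H-L\rangle\le\|F\|^2+e\|F\|$. Therefore
$$a^2+b^2\le(1+5\theta)^2e^2. \tag{4}$$

The slices of $L$ have rank at most $r_1$. By Lemmas 5 and 6 and Markov's inequality, with probability $0.98$ we have both
$$\|R_2H-PH\|\le\theta a,\qquad\|R_2H-M\|\le(1+\theta)\|R_2H-L\|.$$
Since $PR_2=R_2$, these imply $\|PH-PM\|\le(1+\theta)(b+2\theta a)$. By Pythagoras and (4),
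$$\|H-\hat H\|\le(1+\theta)\sqrt{a^2+(b+2\theta a)^2}\le(1+\theta)(1+2\theta)(1+5\theta)e\le(1+\epsilon)e.$$
The total failure probability is at most $0.05$.

The first stage uses $O(\sqrt{r_2}/\epsilon)$ products on each of $O(l/\epsilon^2)$ slices. The second uses $O(r_1/\epsilon^2)$ products on each of $O(r_2/\epsilon^4)$ slices, or on $O(l/\epsilon^2)$ slices if $P=P_S$. Apart from the sampling in Lemma 5, the computation consists of matrix products and SVDs.

Finally, let $T$ be the truncated higher-order SVD of $\hat H$, using the same factor in modes 1 and 3. It lies in $\mathcal T$ because $\hat H=P_S\hat H$ has symmetric slices. For every $L'\in\mathcal T$ we have $\|\hat H-T\|\le\sqrt3\|\hat H-L'\|$ [12]. Thus
$$\|H-T\|\le(1.1+2.1\sqrt3)\|H-L'\|\le5\|H-L'\|.\qquad∎$$

## VI. Conclusions

We determined the number of slice–vector products needed for constant-factor approximation of a tensor with symmetric slices under basis and Tucker priors. For an unknown union of subspaces, we determined it up to a factor $\sqrt{\log 2l}$ in the worst case over bases. Closing that gap, making the search (1) efficient, and finding the best dependence on $\epsilon$ remain open. The constants have not been optimized, and we report no numerical experiments.

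## Appendix A: Technical Preliminaries

The results in this appendix are known. Sampling schemes with the first property below appear in [4], [5]; we include a short derivation.

**Lemma 4.** *Let $V\subseteq\mathbb R^n$ have dimension $p$. There are random weights $w\ge0$ with at most $4(p+1)$ nonzero entries such that $\mathbb Ew_t\le10$ for all $t$, and every outcome satisfies $\|y\|\le\|y\|_w$ on $V$. Let $R_wz$ minimize $\|z-y\|_w$ over $y\in V$. For all matrices $Y,\tilde Y$ with $n$ rows, writing $Y^\perp=(I-P_V)Y$,*
$$\|Y-R_w\tilde Y\|^2\le3\big(\|Y^\perp\|^2+\|Y^\perp\|_w^2+\|Y-\tilde Y\|_w^2\big). \tag{5}$$

*Proof.* By [13], every subspace of dimension at most $p+1$ admits weights with at most $4(p+1)$ nonzero entries such that $\|y\|^2\le\|y\|_w^2\le9\|y\|^2$ on it.

Let $\mathcal W$ be the set of weights with this sparsity that satisfy the lower bound on $V$. Suppose its convex hull misses $\{w:w_t<10\text{ for all }t\}$. Separation gives a nonzero $h\ge0$ with $\langle h,w\rangle\ge10\sum_th_t$ on $\mathcal W$. This contradicts [13] applied to the span of $V$ and $(\sqrt{h_t})_t$. Hence the required distribution exists.

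Inequality (5) follows because $R_w$ fixes $V$ and $\|R_wz\|\le\|R_wz\|_w\le\|z\|_w$. ∎

**Lemma 5** ([4, Theorem 1.1]; see also [3])**.** *Let $V\subseteq\mathbb R^n$ have dimension $p$, and fix an accuracy $0<\eta\le1$. In expected polynomial time one can draw a matrix $R$, with range in $V$ and $O(p/\eta)$ nonzero columns, such that for every fixed $y$,*
$$\mathbb E\|Ry-P_Vy\|^2\le\eta\|y-P_Vy\|^2.$$

**Lemma 6** (cf. [14])**.** *Let $r\ge1$ and $0<\xi\le1$. From $O(r/\xi^2)$ products with Gaussian vectors one can compute a symmetric matrix $\mathcal N_{r,\xi}(X)$ such that, for each fixed symmetric $X$,*
$$\|X-\mathcal N_{r,\xi}(X)\|^2\le\tau_r(X)^2+\zeta,\qquad\zeta\ge0,\qquad\mathbb E\zeta\le\xi\tau_r(X)^2.$$

*Proof.* Let $U$ have $u$ orthonormal columns, and let $G$ be an independent $k$-probe with $k\ge u+2$. Then
$$\|X-XG(U^\top G)^\dagger U^\top\|^2=\|XU_\perp\|^2+\|XU_\perp U_\perp^\top G(U^\top G)^\dagger\|^2.$$
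The last term has mean $\frac u{k-u-1}\|XU_\perp\|^2$ [15, Propositions 10.1 and 10.2].

Take independent probes $G_1,G_2$ of sizes $k_1=r+1+\lceil3r/\xi\rceil$ and $k_2=k_1+1+\lceil3k_1/\xi\rceil$. Let $Q$ be an orthonormal basis of the range of $XG_1$. Apply the identity to $G_1$ and the leading $\min\{r,m\}$ singular vectors of $X$. By symmetry,
$$\|XQ_\perp\|^2=\|Q_\perp^\top X\|^2\le\tau_r(X)^2+\zeta_1,$$
where $\zeta_1\ge0$ has mean at most $\frac\xi3\tau_r(X)^2$.

Output the symmetric part of $XG_2(Q^\top G_2)^\dagger Q^\top$. Symmetrizing does not increase the error. The identity with $U=Q$ adds a nonnegative term of mean at most $\frac\xi3(1+\frac\xi3)\tau_r(X)^2$. ∎

**Lemma 7** ([16])**.** *Every matrix $Y$ has at most $2r-1$ rows such that projecting all rows onto their span gives squared error at most $2\tau_r(Y)^2$.*

## Appendix B: Proof of Lemma 1

We may assume $\dim\mathcal L=s$. Let $X_1,\dots,X_s$ be an orthonormal basis, and fix $\lambda>0$.

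**Reweighting.** This step is a matrix version of the coherence-reducing reweighting in [10]. For $0\prec W\preceq I$, put $\Gamma_{ij}=\operatorname{tr}(X_i^\top WX_j)$. Choose $W$ to minimize
$$\log\det(\Gamma+\lambda I)-\frac sk\log\det W.$$
A minimizer exists, because the first term is bounded below and the second tends to $+\infty$ as $W$ becomes singular. Define
$$Z_j=W^{1/2}\sum_i\big[(\Gamma+\lambda I)^{-1/2}\big]_{ji}X_i,\qquad T=\sum_jZ_jZ_j^\top.$$
The Gram matrix of the $Z_j$ is $I-D$, where $D=\lambda(\Gamma+\lambda I)^{-1}$. In particular, $\operatorname{tr}T\le s$.

The gradient of the objective is $\nabla=W^{-1/2}(T-\frac skI)W^{-1/2}$. Every negative semidefinite direction is feasible, so $\nabla\preceq0$. The direction $I-W$ is also feasible, so $\langle\nabla,I-W\rangle\ge0$, which forces $\nabla(I-W)=0$. Hence $T=\frac skI$ on the range of $I-W$. Comparing traces, we obtain
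$$T\preceq\frac skI,\qquad\operatorname{rank}(I-W)\le k. \tag{6}$$
Consequently $\tau_k(X)\le\|W^{1/2}X\|$ for every $X$.

**A bound with probability one half.** Write $Z_a=\sum_ja_jZ_j$. For a standard Gaussian vector $g$, let
$$M=D+\big(g^\top Z_i^\top Z_jg\big)_{i,j}.$$
Then $M\succeq0$ and $\mathbb EM=I$. For a unit vector $a$,
$$\mathbb E\|(M-I)a\|^2\le2\sum_j\|Z_j^\top Z_a\|^2=2\operatorname{tr}(Z_a^\top TZ_a)\le\frac{2s}k.$$
Thus $\mathbb EM^2\preceq vI$ with $v=1+2s/k$, and $\mathbb Ee^{-uM}\preceq e^{-u+u^2v/2}I$ for $u\ge0$.

Let $\bar M$ be the average of the $k$ copies of $M$ given by the columns of $\sqrt kG$. The Golden–Thompson inequality, iterated as in [17], gives $\mathbb E\operatorname{tr}e^{-uk\bar M}\le se^{k(-u+u^2v/2)}$. Taking $u=1/(2v)$,
$$\Pr\{\lambda_{\min}(\bar M)\le\tfrac12\}\le s\exp\Big(-\frac{k^2}{8(k+2s)}\Big)\le\frac12.$$
The last step uses $k\ge16\sqrt{s\log2s}\ge16\log2s$.

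**Concentration.** Consider
$$f=\lambda_{\min}(\bar M)^{1/2}=\min_{\|a\|=1}\big(\|Z_aG\|^2+a^\top Da\big)^{1/2}.$$
For unit $a$ we have $Z_aZ_a^\top\preceq T$. By (6), $f$ is $(\sqrt s/k)$-Lipschitz in the standard Gaussian matrix $\sqrt kG$. It exceeds $0.7$ with probability at least $1/2$. Gaussian concentration [18] gives $\Pr\{f<1/2\}\le e^{-k^2/(50s)}$.

For $X=\sum_ib_iX_i$, take $a=(\Gamma+\lambda I)^{1/2}b$. Then $Z_a=W^{1/2}X$ and $a^\top Da=\lambda\|X\|^2$. So $f\ge1/2$ implies
$$\|XG\|^2+\lambda\|X\|^2\ge\tfrac14\|a\|^2\ge\tfrac14\|W^{1/2}X\|^2\ge\tfrac14\tau_k(X)^2$$
for all $X\in\mathcal L$. The event that the outer inequality holds on all of $\mathcal L$ decreases as $\lambda\downarrow0$, and our bound on its probability does not depend on $\lambda$. Passing to the limit proves the lemma. ∎

## Appendix C: Proof of Lemma 2

Partition $[d]$ according to a chart containing $L_{t_i}$, and apply Lemma 7 to the rows $A_i$ in each part. This gives sets $J^*(i)$, with at most $K$ distinct values and fewer than $2r_2$ elements each, such that
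$$\sum_i\|E_i\|^2\le2e_w^2.$$
Here $E_i$ is the residual of $A_i$ after projection onto $\operatorname{span}\{A_j:j\in J^*(i)\}$. These objects do not depend on the probes.

Let $\mathcal E_1$ be the event that the conclusion of Lemma 1 holds for $G$ on each of the $d$ spaces $\operatorname{span}\{A_j:j\in J^*(i)\cup\{i\}\}$. Each has dimension at most $2r_2$. The hypothesis on $k$ holds because $4r_2\le(2l)^2$. Thus
$$\Pr(\mathcal E_1^c)\le8l\,e^{-k^2/(100r_2)}\le8l(2l)^{-10}<0.01.$$

Let $\mathcal E_2$ be the event that $\tau_k(X'_{iJ})\le2\|X'_{iJ}G'\|$ for every candidate $(i,J)$. There are at most $(d+1)^{2r_2}\le(2l)^{8r_2}$ candidates, and they are independent of $G'$. Lemma 1 with $s=1$ gives
$$\Pr(\mathcal E_2^c)\le(2l)^{8r_2-20r_2}<0.01.$$

Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Row $i$ of $A-B-\Lambda A$ is $X'_{iJ(i)}-\mathcal N'(X'_{iJ(i)})$. Hence
$$\begin{aligned}
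\mathbb E\,\mathbf 1_{\mathcal E}\|A-B-\Lambda A\|^2
&\overset{(a)}\le2\,\mathbb E\,\mathbf 1_{\mathcal E}\sum_i\tau_k(X'_{iJ(i)})^2\\
&\overset{(b)}\le8\,\mathbb E\,\mathbf 1_{\mathcal E_1}\sum_i\|X'_{iJ^*(i)}G'\|^2\\
&\overset{(c)}\le16\,\mathbb E\,\mathbf 1_{\mathcal E_1}\sum_i\tau_k(X_{iJ^*(i)})^2\\
&\overset{(d)}\le64\,\mathbb E\sum_i\|E_iG\|^2\le128e_w^2.
\end{aligned}$$
Step (a) is Lemma 6, since $\mathcal N'$ is independent of the selection and of $\mathcal E$. Step (b) uses $\mathcal E_2$ and the minimality in (1). Step (c) averages over $G'$ and then over $\mathcal N$, both of which are independent of $G$. Step (d) uses $\mathcal E_1$ and the least-squares inequality $\|X_{iJ^*(i)}G\|\le\|E_iG\|$. ∎

## Appendix D: Proof of Lemma 3

**A signed inner product.** Let $\Sigma$ change the sign of the third block of (2), and put $\Delta_i=G_iG_i^\top-I$. For symmetric $X,Y$, expansion gives
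$$\langle\Phi X,\Sigma\Phi Y\rangle=\langle X,Y\rangle-\operatorname{tr}(X\Delta_2Y\Delta_1).$$
Every fixed matrix $Z$ satisfies $\mathbb E[\operatorname{tr}(Z\Delta_i)]^2\le2\|Z\|^2/k$. Apply this to $\Delta_1$, and then to each entry of $X\Delta_2Y$. We obtain
$$\mathbb E\big(\langle\Phi X,\Sigma\Phi Y\rangle-\langle X,Y\rangle\big)^2\le\frac4{k^2}\|X\|^2\|Y\|^2. \tag{7}$$
Also $\mathbb E\|\Phi X\|^2=3\|X\|^2$. Estimate (7) plays the role of approximate matrix multiplication in [11], with $k^2$ in place of $k$.

**Sizes.** We have $k_j=O(2^{-j}\sqrt{r_2}/\theta)$ and $p_j=O(2^{-j}r_2/\theta^2)$. By induction, the range of $P_j$ lies in the column space of $A^{(0)}$ and is orthogonal to the earlier ranges. This proves the deterministic claims.

**One step.** We construct nested projectors $\Pi_0=\Pi,\Pi_1,\dots$ with $\operatorname{rank}\Pi_j\le q_j$. Condition on the earlier sketches, and drop the index $j$ from $\Phi,q,k,p,\delta,\eta$. Put
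$$E=A^{(j)}(I-\Pi_j),\qquad\rho_j=\|E\|^2,\qquad C=\Pi_j\Phi^\top\Sigma\Phi\Pi_j.$$
By the moment bounds and Markov's inequality, with probability at least $1-4\delta$,
$$\|C-\Pi_j\|^2\le\frac{4q^2}{k^2\delta},\qquad\|E\Phi^\top\Sigma\Phi\Pi_j\|^2\le\frac{4q\rho_j}{k^2\delta},$$
$$\|E\Phi^\top\|^2\le\frac{3\rho_j}\delta,\qquad\|\Phi\Pi_j\|^2\le\frac{3q}\delta.$$

Within the range of $\Pi_j$, let $\Pi_{j+1}$ project onto the eigenvectors of $C$ with eigenvalue below $1/2$. Its rank is at most $4\|C-\Pi_j\|^2\le q\eta/4\le q/16$, and hence at most $q_{j+1}$.

Let $D$ invert $C$ on the range of $\Pi_j-\Pi_{j+1}$ and vanish on the orthogonal complement, so that $\|D\|_2\le2$. With $Y=A^{(j)}\Phi^\top$,
$$A^{(j)}(\Pi_j-\Pi_{j+1})=\big(Y\Sigma\Phi\Pi_j-E\Phi^\top\Sigma\Phi\Pi_j\big)D. \tag{8}$$
The matrix $Y-E\Phi^\top$ has rank at most $q$. Weyl's inequality therefore gives
$$\|(I-P_j)Y\|_2^2\le\frac{\|E\Phi^\top\|^2}{p-q}.$$
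Multiplying (8) by $I-P_j$ yields
$$\|A^{(j+1)}(\Pi_j-\Pi_{j+1})\|\le\frac6\delta\sqrt{\frac{q\rho_j}{p-q}}+\frac4k\sqrt{\frac{q\rho_j}\delta}\le\sqrt{\eta\rho_j}. \tag{9}$$

**Summation.** All steps succeed with probability at least $1-4\sum_j\delta_j\ge0.98$. By (9), $\rho_{j+1}\le(1+\eta_j)\rho_j$. Since $\sum_j\eta_j\le\theta^2/2$, every $\rho_j$ is at most $2\rho_0$. The last projector is zero, so
$$\|(I-P)A^{(0)}\Pi\|^2\le\sum_j\|A^{(j+1)}(\Pi_j-\Pi_{j+1})\|^2\le\theta^2\rho_0.\qquad∎$$

## Appendix E: Proof of Theorem 3

We use dimension counting, as in [19], and a net argument, as in [7]. Regard $\mathbb S_k$ as the matrices supported on the leading $k\times k$ block.

Draw $H$ from the standard Gaussian law on a $D$-dimensional space of tensors with slices in $\mathbb S_k$, and fix the algorithm's randomness. Each query reveals at most $k$ linear functionals of $H$. By induction on the queries, the conditional law of $H$ is a standard Gaussian on an affine space of dimension at least $D-Nk$. Exact recovery with positive probability therefore requires
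$$N\ge D/k. \tag{10}$$

**Part (a).** Let $k\le r_1$ be largest with $k(k+1)/2\le r_2$. Then $k+1\ge\min\{r_1,\sqrt{r_2}\}$. The space $\operatorname{col}(S)\otimes\mathbb S_k$ lies in $\mathcal T$, so (10) gives $N\ge l(k+1)/2$.

For an $r_2$-dimensional subspace $V\subseteq\operatorname{col}(S)$, the space $V\otimes\mathbb S_{r_1}$ also lies in $\mathcal T$. This gives $N\ge r_2(r_1+1)/2$. Averaging the two bounds proves (a).

**Part (b).** Here $e_B=0$. Let the first $Kr_2$ slices range over $\mathbb S_{r_1}$, and let the others vanish. Then $e_M=0$, so (10) gives $N\ge Kr_1r_2/2$.

Next, put $\delta=1/(25C)$. Let $k\le r_1$ be largest such that $h=k(k+1)/2$ satisfies $(3/\delta)^h\le K$. Then
$$k+1\ge\min\Big\{r_1,\sqrt{\log K/\log(75C)}\Big\}.$$
We claim that $N>l(k+1)/4$. For $k=0$, this follows from the proof of (a).

For $k\ge1$, draw $H$ standard Gaussian in $(\mathbb S_k)^l$. The unit sphere of $\mathbb S_k$ has a $\delta$-net of at most $K$ points. Using the lines through these points as charts gives $e_M\le\delta\|H\|$. With probability at least $0.9$ we have $\|H\|^2\le10lh$, and then success requires $\|H-\hat H\|^2\le0.016\,lh$.

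If $N\le l(k+1)/4$, the conditional Gaussian has dimension $D'\ge lh/2$. A ball has the largest Gaussian measure when it is centered at the mean. So the required error bound holds with probability at most
$$\Pr\{\chi^2_{D'}\le0.032D'\}\le(0.032\,\mathrm e)^{D'/2}<0.3.$$
The success probability is then below $0.4$, a contradiction. Combining the claim with (a) and $N\ge Kr_1r_2/2$ proves (b).

**Part (c).** On $\operatorname{col}(S)\otimes\mathbb S_1$, a whole slice reveals one linear functional of $l$ unknowns. Hence $l$ slices are necessary.

For the one-round bound, choose a uniformly random slice to be standard Gaussian in $\mathbb S_{r_1}$, and let the others vanish. If that slice receives fewer than $r_1$ queries, some nonzero $zz^\top\in\mathbb S_{r_1}$ annihilates all its query vectors, and exact recovery has probability zero. It receives at least $r_1$ queries with probability at most $N/(lr_1)$. Thus $N\ge lr_1/2$. ∎
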